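# Smoothed analysis of the local Lipschitz constants of ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a random perturbation of the biases turns the Jacobian of a ReLU network into a guarantee on its sensitivity. Take a feedforward network with $N$ neurons and arbitrary weights, and add independent Gaussian noise of standard deviation $\sigma$ to each bias, once. With high probability, the local Lipschitz constant on a Euclidean ball of radius of order $\sigma/\sqrt{\ln N}$ then equals the norm of the Jacobian at the center, up to a prescribed error. The radius depends polynomially on the depth, the largest layer norm, and the Jacobians between layers at the center. No product of layer norms appears. The dependence on $N$ is optimal, whereas staying inside one linear region allows only a radius of order $\sigma/N$. At every larger radius, we bound the local Lipschitz constant through the tail probabilities of the same Jacobians. Finally, we give a polynomial-time certificate that is valid for every network and nearly exact for smoothed ones. Under the exponential time hypothesis, the dependence of its range on $N$ is optimal up to a power of $\ln N$.

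## I. Introduction

A small change to the input of a trained neural network can alter its prediction [1]. To rule this out near a given input, one needs an upper bound on a local Lipschitz constant.

Avant and Morgansen [2] derived such a bound for networks as large as VGG-16. They bound each layer using its nominal pre-activations and multiply the results. This improves greatly on the global bound, but the losses still compound with depth. For VGG-16 they certify a radius of $1.8\cdot10^{-8}$, while the nearest adversarial example they find is at distance $2.7$. The Jacobian at the nominal input has no such losses. It is set aside in [2] because it gives no guarantee: a nearby input may switch on a path of large gain that is switched off at the nominal one.

Tighter bounds come from semidefinite programming [3], bound propagation [4], and local compositional methods [5]. No efficient method can be accurate on all networks unless P = NP, since both computing and approximating the Lipschitz constant are hard [6]–[8].

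The Jacobian is known to control finite perturbations in three settings.

The first is a single linear region. For random biases, Hanin and Rolnick [9] bound the mean distance to the boundary of a region from below by order $1/N$, and they observe this order throughout training. The Jacobian-based analysis of Nagarajan and Kolter [10] is limited in the same way, through its dependence on the smallest pre-activation.

The second is a network with smooth activations. Here Wei and Ma [11] replace the product of layer norms by the Jacobians between layers.

The third is a wide ReLU network whose weights are independent Gaussians, or close to them [12]–[14].

To our knowledge, then, no comparable result covers ReLU networks with arbitrary weights beyond one linear region. We prove one in the framework of smoothed analysis [15]. The weights and biases may be chosen by an adversary, and only the biases are perturbed. Let $\bar L$ be the Lipschitz constant on the ball of radius $\epsilon$, and let $J_0$ be the Jacobian at its center. Let $\kappa_0$ be the norm of the matrix of Jacobians between layers at the center, and let $\lambda-1$ be the largest layer norm. After normalizing the input and output layers, Theorem 1 states that

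$$
\Pr\big(\kappa_0\le k\ \text{ and }\ \bar L>\|J_0\|+\eta\big)\ \le\ \beta+\frac{512\,k^4\lambda^3}{\eta}\cdot\frac{\epsilon\sqrt{\ln(N/\beta)}}{\sigma}.
$$

The condition $\kappa_0\le k$ concerns one point only. The conclusion concerns a ball in which order $N\epsilon/\sigma$ different neurons may change state.

The proof has two main steps. First, switching the worst subset of a sparse random set of neurons is hardly worse than switching the whole set. Second, the neurons that can change state lie in a sparse random set whose switching preserves the distribution of the activation pattern.

Sections II and III fix the notation and the model. Sections IV and V prove the two steps, and Section VI combines them into network-wide bounds. Section VII gives the certificate. Section VIII shows the limits of these results, and Section IX lists what remains open.

## II. Note about norms and probability

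The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. For an index set $T$, we write $v_T$ for a subvector and $H_T$ for a principal submatrix. We fix $\beta\in(0,1/2]$ and put $\ell=\ln(N/\beta)$. The letter $c$ denotes a positive absolute constant.

We use Harris's inequality [16]: for independent Bernoulli variables, an increasing event $E$ and a decreasing event $E'$ satisfy $\Pr(E\cap E')\le\Pr(E)\Pr(E')$.

## III. Networks and Lipschitz constants

### A. Smoothed networks

We stack the pre-activations of all layers into one vector $y\in\mathbb R^N$, as in [17].

**Definition 1.** A **smoothed network** is a function $f:\mathbb R^n\to\mathbb R^m$ given by

$$
y=Ax+W\operatorname{relu}(y)+b+\xi,\qquad f(x)=C\operatorname{relu}(y)+b^{\rm out}, \tag{1}
$$

where $W$ is strictly lower triangular and $\xi\sim\mathcal N(0,\sigma^2I_N)$. All other parameters are fixed and arbitrary.

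The vector $\xi$ is drawn once, so $f$ is an ordinary deterministic network. By rescaling the input and output we assume $\|A\|\le1$ and $\|C\|\le1$. We set

$$
\lambda=1+\|W\|.
$$

In a layered network, $\|W\|$ is the maximum of the norms of the hidden weight matrices.

The form (1) includes convolutions and skip connections between hidden layers. In a convolution, each position receives its own noise. It also includes max pooling, overlapping or not, because $\max(u,v)=u+\operatorname{relu}(v-u)$. Each comparison then counts as a neuron and receives its own noise.

### B. Patterns and Jacobians

The **pattern** of an input $x$ is the diagonal binary matrix $P$ with $P_{ii}=1$ exactly when $y_i(x)>0$. We write $P\oplus T$ for the result of switching the entries in $T$. For any diagonal $Q$ with entries in $[0,1]$, define

$$
G(Q)=(I-WQ)^{-1},\qquad J(Q)=CQG(Q)A,\qquad \kappa(Q)=\|G(Q)\|.
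$$

Since $G(Q)$ has unit diagonal, $\kappa(Q)\ge1$. Also $\|J(Q)\|\le\kappa(Q)$.

The inputs with pattern $P$ form a convex set. On this set $y=G(P)(Ax+b+\xi)$, and $f$ is affine with linear part $J(P)$. In a network with $d$ hidden layers, the blocks of $G(P)$ are the Jacobians $\partial y^{(j)}/\partial y^{(i)}$ between layers. Summing over the $d$ block diagonals gives

$$
\kappa(P)\le d\,\max_{i\le j}\big\|\partial y^{(j)}/\partial y^{(i)}\big\|.
$$

Let $Q'=Q+S$, and let primes mark quantities evaluated at $Q'$. From $G'-G=G'WSG=GWSG'$ we obtain

$$
G'=(I+G'WS)G,\qquad J'-J=C(I+QGW)\,S\,G'A. \tag{2}
$$

### C. Local Lipschitz constants

Fix a nominal input $x_0$ independently of $\xi$, and let $\mathcal X$ be the closed ball of radius $\epsilon>0$ around it. The symbols $y_0,P_0,G_0,J_0,\kappa_0$ refer to $x_0$.

**Definition 2.** The **one-point** and **two-point local Lipschitz constants** are

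$$
L=\sup_{x\in\mathcal X\setminus\{x_0\}}\frac{\|f(x)-f(x_0)\|}{\|x-x_0\|},\qquad
\bar L=\sup_{x\ne x'\in\mathcal X}\frac{\|f(x)-f(x')\|}{\|x-x'\|}.
$$

The first is the constant studied in [2]. Almost surely $y_0$ has no zero entry, and then $\|J_0\|\le L\le\bar L$. Our upper bounds are for $\bar L$, so they cover both constants.

Call a set $T$ of neurons **$\bar k$-admissible** if $\|y_{0,T}\|\le\bar k\epsilon$.

**Proposition 1.** *Suppose that $\kappa(P_0\oplus T)\le\bar k$ for every $\bar k$-admissible $T$. Then every input in $\mathcal X$ has a pattern $P_0\oplus T$ with $T$ admissible, and $\bar L$ is at most the maximum of $\|J(P_0\oplus T)\|$ over these sets.*

*Proof.* Let $x\in\mathcal X$ and $x_s=x_0+s(x-x_0)$. The path $y(x_s)$ is continuous, and $[0,1]$ splits into finitely many intervals of constant pattern. A neuron that has changed state at $x_s$ satisfies $|y_{0,i}|\le|y_i(x_s)-y_{0,i}|$.

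Thus, as long as $\|y(x_s)-y_0\|\le\bar k\epsilon$, the changed set is admissible and the path has speed at most $\bar k\epsilon$. It therefore cannot reach distance $\bar k\epsilon$ before $s=1$. This proves the first claim. The second follows by summing the increments of $f$ over the affine pieces of any segment in $\mathcal X$. ∎

## IV. Sensitivity of the Jacobian to the pattern

### A. A potential function

Fix $k\ge1$. We track $\|J\|$ and $\kappa$ together through

$$
g(P)=\frac{8k}{3}\Big(1-\frac{k^2}{\kappa(P)^2}\Big),\qquad
h(P)=\min\big\{2k,\ \max\{\|J(P)\|,\,g(P)\}\big\}.
$$

We have $g\le0$ when $\kappa\le k$, and $g\ge2k$ when $\kappa\ge2k$. Hence

$$
\begin{aligned}
\kappa(P)\le k&\ \Longrightarrow\ h(P)=\|J(P)\|\le k,\\
h(P)<2k&\ \Longrightarrow\ \kappa(P)<2k\ \text{ and }\ \|J(P)\|\le h(P).
\end{aligned}\tag{3}
$$

Switching a few neurons can raise $h$ a great deal. The next lemma shows that the ways of lowering it are limited, however many neurons there are.

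**Lemma 1.** *Let $M=8k^3\lambda^2$. For each pattern $P$ there are weights $\alpha_i\ge0$ with $\sum_i\alpha_i\le M$ such that*

$$
h(P\oplus T)\ge h(P)-\sum_{i\in T}\alpha_i\qquad\text{for every }T. \tag{4}
$$

*Proof.* Write $P'=P\oplus T=P+S$ and $w=\|W\|$.

*Case 1: $g(P)\ge h(P)$.* The smallest singular value of $I-WP$ is $1/\kappa(P)$. Choose a unit vector $v$ for which $u=(I-WP)v$ has norm $1/\kappa(P)\le1$. Then

$$
\kappa(P')^{-2}\le\|u-WSv\|^2\le\kappa(P)^{-2}+\sum_{i\in T}\big(2|(W^\top u)_i|\,|v_i|+w^2v_i^2\big).
$$

Let $\alpha_i$ be $8k^3/3$ times the $i$th summand. Over all $i$, the summands add up to at most $2w+w^2\le\lambda^2$, so $\sum_i\alpha_i\le M$. The display says that $g(P')\ge g(P)-\sum_{i\in T}\alpha_i$. Since $h(P')\ge\min\{2k,g(P')\}$, this gives (4).

*Case 2: $g(P)<h(P)$.* Now $\kappa(P)<2k$ and $h(P)=\|J(P)\|$. Choose unit vectors $u,v$ with $u^\top Jv=\|J\|$, and put

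$$
a=(I+PGW)^\top C^\top u,\qquad z=GAv,\qquad \alpha_i=k(a_i^2+\lambda^2z_i^2).
$$

Since $\|a\|\le1+2kw\le2k\lambda$ and $\|z\|\le2k$, the weights add up to at most $M$.

If $\kappa(P')\ge2k$, then $h(P')=2k$ and (4) holds. Otherwise (2) gives

$$
|u^\top(J'-J)v|=|a^\top Sz+a^\top SG'WSz|\le2k\lambda\,\|a_T\|\,\|z_T\|\le\sum_{i\in T}\alpha_i .
$$

Thus $\|J'\|\ge\|J\|-\sum_{i\in T}\alpha_i$, and (4) follows. ∎

### B. The worst subset of a random set

Weights as in (4) are a one-sided form of the fractional certificates of query complexity. Random restrictions of Boolean functions with small fractional certificates are studied in [18]. The proof below orders the subsets as in a decision list, a device also used for random restrictions in [19].

**Lemma 2.** *Fix a pattern $P$. Let $V$ contain each neuron independently with probability at most $p$, and let $h^*=\max_{T\subseteq V}h(P\oplus T)$. Then $h^*-h(P\oplus V)\ge0$ and*

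$$
\mathbb E\big[\,h^*-h(P\oplus V)\ \big|\ h^*\big]\le pM.
$$

*Proof.* Nonnegativity follows by taking $T=V$. List all sets of neurons as $T_1,T_2,\dots$ in non-increasing order of $h(P\oplus T_j)$. Let $E_j$ be the event that $T_j$ is the first set in the list contained in $V$. On $E_j$ we have $h^*=h(P\oplus T_j)$.

Suppose $\Pr(E_j)>0$. Given $T_j\subseteq V$, the remaining membership indicators are independent. The event $E_j$ is decreasing in them, since it says that no earlier set is contained in $V$. Harris's inequality gives

$$
\Pr(i\in V\mid E_j)\le p\qquad\text{for } i\notin T_j.
$$

Let $\alpha$ be the weights of Lemma 1 for the fixed pattern $P\oplus T_j$. On $E_j$,

$$
h^*-h(P\oplus V)\le\sum_{i\in V\setminus T_j}\alpha_i .
$$

The right side has expectation at most $pM$ given $E_j$. The events $E_j$ partition the probability space and determine $h^*$. ∎

## V. Distribution of the pre-activations

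### A. Conditional independence

Lemma 2 needs independence, but each neuron depends on all the noise that precedes it. We remove this dependence by conditioning on an auxiliary Gaussian observation. This is the Hubbard–Stratonovich transformation, which is used for spin systems in [20].

For a scalar $s$, let $\phi(s)=(\operatorname{relu}(s),\operatorname{relu}(-s))\in\mathbb R^2$, so that $\|\phi(s)\|=|s|$. For a vector $y$, the same formula defines $\phi(y)\in\mathbb R^{2N}$. Put $\nu=\sigma/(\sqrt2\,\lambda)$.

**Lemma 3.** *There are a random vector $\omega$ and functions $\mu_1,\dots,\mu_N\in\mathbb R^2$ of $\omega$ with the following properties. Given $\omega$, the entries of $y_0$ are independent, with densities*

$$
\rho_i(s)\propto\exp\Big(\frac{-s^2+2\langle\phi(s),\mu_i\rangle}{2\nu^2}\Big). \tag{5}
$$

*Unconditionally, each $\phi(y_{0,i})-\mu_i$ has distribution $\mathcal N(0,\nu^2I_2)$.*

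*Proof.* Let $B=[\,I-W,\ -I\,]$ and $b_0=Ax_0+b$. Equation (1) reads $\xi=B\phi(y_0)-b_0$. Since $W$ is strictly triangular, this is a piecewise affine bijection between $y_0$ and $\xi$ with Jacobian determinant one.

We have $\|B\|^2\le\lambda^2+1\le2\lambda^2$, so $\tilde B=(2\lambda^2I-B^\top B)^{1/2}$ exists. Draw $\tilde\xi\sim\mathcal N(0,\sigma^2I_{2N})$ independently of $\xi$, and define

$$
\omega=\tilde B\phi(y_0)-\tilde\xi,\qquad \mu=\frac{B^\top b_0+\tilde B\omega}{2\lambda^2}.
$$

Let $\mu_i$ be the two entries of $\mu$ that belong to neuron $i$. The joint density of $(y_0,\omega)$ is proportional to

$$
\exp\Big(-\frac{\|B\phi(y)-b_0\|^2+\|\tilde B\phi(y)-\omega\|^2}{2\sigma^2}\Big).
$$

The terms of the numerator that involve $y$ are $2\lambda^2\|y\|^2-4\lambda^2\langle\phi(y),\mu\rangle$. They form a sum over neurons, which proves (5). Finally,

$$
\phi(y_0)-\mu=\frac{B^\top\xi+\tilde B\tilde\xi}{2\lambda^2}
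$$

is a centered Gaussian vector with covariance $\nu^2I$. ∎

Put $\theta=\sqrt{2\ell}\ge1$, and let $\mathcal E$ be the event that $\|\phi(y_{0,i})-\mu_i\|\le\nu\theta$ for all $i$. Each of these inequalities fails with probability $e^{-\theta^2/2}=\beta/N$. Hence

$$
\Pr(\mathcal E)\ge1-\beta,\qquad\text{and on }\mathcal E,\quad\|\mu_i\|\le|y_{0,i}|+\nu\theta\ \text{ for all } i. \tag{6}
$$

### B. A switch that preserves the distribution

For a threshold $\tau>0$, define

$$
U=\{i:|y_{0,i}|\le\tau\},\qquad p=\frac{16\,\theta\tau}{\nu}=\frac{32\,\lambda\tau\sqrt\ell}{\sigma}. \tag{7}
$$

**Lemma 4.** *If $p<1$, there are intervals $I_i$, possibly empty and depending only on $\omega$, such that $V=\{i:y_{0,i}\in I_i\}$ has these properties:*

1. *On $\mathcal E$, we have $U\subseteq V$.*
2. *Given $(\omega,P_0)$, the set $V$ contains each neuron independently with probability at most $p$.*
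3. *The patterns $P_0\oplus V$ and $P_0$ have the same distribution.*

*Proof.* If $\|\mu_i\|>2\nu\theta$, let $I_i$ be empty. By (6) and $\tau\le\nu\theta$, no such neuron belongs to $U$ on $\mathcal E$.

Otherwise, let $r=\nu/(4\theta)$, so that $\tau=pr/4$. For $|s|\le r$, equation (5) gives

$$
\Big|\ln\frac{\rho_i(s)}{\rho_i(0)}\Big|\le\frac1{32\theta^2}+\frac12<\ln2.
$$

Under $\rho_i$, each half-line therefore has mass at least $r\rho_i(0)/2$. Each of $[-\tau,0]$ and $[0,\tau]$ has mass at most

$$
a_i:=2\tau\rho_i(0)=p\cdot r\rho_i(0)/2.
$$

So we can choose $I_i\supseteq[-\tau,\tau]$ with mass exactly $a_i$ on each side of zero.

Property 1 is immediate. Given $\omega$, the entries of $y_0$ are independent, and they remain so given their signs. The mass $a_i$ is at most a fraction $p$ of either half-line, which proves property 2.

Given $\omega$, switching $V$ moves mass $a_i$ from the active state of neuron $i$ to the inactive state, and the same mass in the other direction. It acts independently on different neurons, which proves property 3. ∎

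## VI. Network-wide bounds

### A. The Jacobian as a local Lipschitz constant

We first control all $2^{|U|}$ patterns obtained by switching neurons in $U$.

**Proposition 2.** *Let $0<\eta\le k$, and let $U$ and $p$ be as in (7). The probability that $\mathcal E$ holds, $\kappa_0\le k$, and the statement*

$$
\kappa(P_0\oplus T)<2k\quad\text{and}\quad\|J(P_0\oplus T)\|<\|J_0\|+\eta\qquad\text{for all }T\subseteq U \tag{8}
$$

*fails is at most $pM/\eta$.*

*Proof.* Since $M\ge\eta$, we may assume $p<1$. Take $V$ from Lemma 4 and let $h^*=\max_{T\subseteq V}h(P_0\oplus T)$. Property 3, followed by Lemma 2 applied given $(\omega,P_0)$, yields

$$
\mathbb E\,[h^*-h(P_0)]=\mathbb E\,[h^*-h(P_0\oplus V)]\le pM.
$$

The variable $h^*-h(P_0)$ is nonnegative. By Markov's inequality it is less than $\eta$ except with probability at most $pM/\eta$.

If it is less than $\eta$ and $\kappa_0\le k$, then (3) gives $h^*<\|J_0\|+\eta\le2k$. On $\mathcal E$ we have $U\subseteq V$, so (8) follows from (3). ∎

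Both of our network-wide bounds are expressed through the normalized radius

$$
\gamma=\frac{512\,k^4\lambda^3}{\eta}\cdot\frac{\epsilon\sqrt{\ln(N/\beta)}}{\sigma}. \tag{9}
$$

**Theorem 1.** *For every smoothed network, every nominal input, and all $k\ge1$, $0<\eta\le k$ and $\epsilon>0$,*

$$
\Pr\big(\kappa_0\le k\ \text{ and }\ \bar L>\|J_0\|+\eta\big)\le\beta+\gamma .
$$

*Proof.* Take $\tau=2k\epsilon$ in (7), so that $pM/\eta=\gamma$. Every $2k$-admissible set is a subset of $U$. Hence (8) and Proposition 1 imply $\bar L\le\|J_0\|+\eta$. The claim follows from Proposition 2 and (6). ∎

The theorem holds for each $x_0$, so it can be averaged over any distribution of inputs. For a single draw of the noise, the expected fraction of inputs with $\kappa_0\le k$ and $\bar L>\|J_0\|+\eta$ is at most $\beta+\gamma$.

### B. Balls of arbitrary radius

For $\gamma\ge1$, Theorem 1 says nothing. The worst case over the ball is then controlled by the tail of the distribution at its center.

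**Theorem 2.** *In the setting of Theorem 1, for every $t\in[0,k]$,*

$$
\Pr\big(\bar L>t+\eta\big)\le\beta+2\,(6N)^{4\gamma^2}\,\Pr\big(\kappa_0>k\ \text{ or }\ \|J_0\|>t\big).
$$

*Proof.* Denote the last probability by $\pi$. Choose $\tau$ in (7) so that $p=\eta/(2M)$. Then $q:=(2k\epsilon/\tau)^2=4\gamma^2$. Take $V$ and $h^*$ as in the proof of Proposition 2, regarded as functions of $(y_0,\omega)$. Let $\mathcal A$ be the set of pairs $(y_0,\omega)$ with $h^*\ge t+\eta$.

By Lemma 2 and Markov's inequality, given $\mathcal A$ we have $h^*-h(P_0\oplus V)<\eta$ with probability at least $1/2$. Property 3 of Lemma 4 and (3) then give

$$
\Pr(\mathcal A)\le2\Pr\big(h(P_0\oplus V)>t\big)=2\Pr\big(h(P_0)>t\big)\le2\pi. \tag{10}
$$

Now suppose that $\mathcal E$ holds and $\bar L>t+\eta$. Some $2k$-admissible set $T$ satisfies $h(P_0\oplus T)\ge t+\eta$, since otherwise (3) and Proposition 1 would give $\bar L<t+\eta$. Let $Z=T\setminus U$. Admissibility gives $\|y_{0,Z}\|^2\le q\tau^2$, and hence $|Z|\le q$.

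Let $y_0^Z$ be $y_0$ with the signs of its entries in $Z$ reversed. Its pattern is $P_0\oplus Z$. Its entries in $T\cap U$ are unchanged, so they still lie in their intervals $I_i$. Therefore $(y_0^Z,\omega)\in\mathcal A$.

We next compare densities. For $i\in Z$ and $s=y_{0,i}$ we have $|s|>\tau$, so (5) and (6) give

$$
\ln\frac{\rho_i(s)}{\rho_i(-s)}\le\frac{\sqrt2\,|s|(|s|+\nu\theta)}{\nu^2}\le\sqrt2\,\frac{s^2}{\tau^2}\Big(\frac{\tau^2}{\nu^2}+\frac{\theta\tau}{\nu}\Big)\le\frac{s^2}{\tau^2}.
$$

The last step uses $\tau/\nu\le\theta\tau/\nu\le1/16$. Thus $\rho=\prod_i\rho_i$ satisfies $\rho(y_0)\le e^q\rho(y_0^Z)$.

For a fixed $Z$, reversing signs preserves Lebesgue measure. Consequently,

$$
\Pr\big((y_0^Z,\omega)\in\mathcal A\ \text{ and }\ \rho(y_0)\le e^q\rho(y_0^Z)\big)\le e^q\Pr(\mathcal A).
$$

There are at most $(N+1)^q$ sets with $|Z|\le q$, and $e(N+1)\le6N$. Summing over $Z$ and using (6) and (10) completes the proof. ∎

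For example, if $\pi\le e^{-s}$, then $\bar L\le t+\eta$ with probability at least $1-\beta-2e^{-s/2}$ whenever

$$
\epsilon\le\frac{c\,\eta\,\sigma\sqrt s}{k^4\lambda^3\sqrt{\ell\,\ln(6N)}}.
$$

This radius exceeds $\sigma$ when the tail probability $\pi$ is small enough.

### C. Relationship to adversarial bounds

Let $\delta$ be the gap between the two largest entries of $f(x_0)$. The predicted class cannot change while $\|f(x)-f(x_0)\|<\delta/\sqrt2$; see [2]. When $\bar L\le\|J_0\|+\eta$, there is therefore no adversarial example at distance less than

$$
\min\Big\{\epsilon,\ \frac{\delta}{\sqrt2\,(\|J_0\|+\eta)}\Big\}.
$$

When there are few outputs, the network is also nearly affine on the ball. This proves a form of the linearity hypothesis of [21] for arbitrary weights.

**Proposition 3.** *In the setting of Theorem 1, the probability that $\kappa_0\le k$ and $x\mapsto f(x)-J_0x$ is not $\eta$-Lipschitz on $\mathcal X$ is at most $\beta+\gamma+\gamma mk/(2\eta)$.*

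*Proof.* Assume $\gamma<1$, and take $\tau=2k\epsilon$, so that $p=\gamma\eta/M$. Let $H=C(I+P_0G_0W)$, and let $X$ be the sum of the squared norms of the columns of $H$ indexed by $V$.

If $\kappa_0\le k$, then $\|H\|\le k\lambda$, so $\mathbb E[X\mid\omega,P_0]\le pmk^2\lambda^2$. By Markov's inequality, the probability that $\kappa_0\le k$ and $2k\sqrt X>\eta$ is at most $\gamma mk/(2\eta)$.

When $\mathcal E$ and (8) hold, (2) gives $\|J(P_0\oplus T)-J_0\|\le2k\sqrt X$ for all $T\subseteq U$. By Proposition 1, these patterns include all those that occur in $\mathcal X$. ∎

For a scalar output, it follows on this event that one gradient step of length $\epsilon$ comes within $2\eta\epsilon$ of the maximum of $f$ on $\mathcal X$.

Theorem 1 itself needs no restriction on $m$. It applies to $f(x)=\operatorname{relu}(x+\xi)$ at $x_0=0$, which is far from affine as soon as $\epsilon\gg\sigma/N$.

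## VII. Computational techniques

Theorem 1 can fail for an unlucky draw of the noise. We now give an algorithm that may abstain but never returns a false bound. It splits the neurons that can change state into small clusters and searches each cluster exhaustively, following an idea of Beck [22]. It then checks that the clusters interact weakly.

### A. A test for singular values

Let $0<\eta\le1$ and $t=\|J_0\|+2\eta$. As in the Hamiltonian test for the $H_\infty$ norm [23], we express a norm bound as the invertibility of a larger matrix. Define

$$
\mathcal W=\begin{bmatrix}W&0&0\\0&W&AA^\top/t\\0&C^\top C/t&W^\top\end{bmatrix},\qquad \hat Q=\operatorname{diag}(Q,Q,Q).
$$

Note that $1+\|\mathcal W\|\le\lambda+1/t\le2\lambda/\eta$.

**Lemma 5.** *Let $Q$ be diagonal with entries in $[0,1]$.*

*(a) If $\kappa(Q)\le2k$ and $\|J(Q)\|\le t-\eta$, then $\|(I-\mathcal W\hat Q)^{-1}\|\le6k^2\lambda/\eta$.*

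*(b) If $\|J(Q)\|=t$, then $I-\mathcal W\hat Q$ is singular.*

*Proof.* The first diagonal block of $I-\mathcal W\hat Q$ has inverse $G$. Suppose the remaining $2\times2$ block maps $(v,z)$ to $(a,a')$. Put $u=A^\top Qz/t$ and $u'=CQv/t$. Let $H=(I-QW)^{-1}=I+QGW$, which satisfies $HQ=QG$. Then

$$
v=G(a+Au),\qquad z=H^\top(a'+C^\top u'),
$$

and substitution gives

$$
tu'-Ju=CQGa,\qquad tu-J^\top u'=A^\top G^\top Qa'.
$$

Under the hypotheses of (a), the second pair of equations gives $\eta\|(u,u')\|\le2k\|(a,a')\|$. Since $\|G\|,\|H\|\le2k\lambda$, the first pair gives

$$
\|(v,z)\|\le2k\lambda(1+2k/\eta)\,\|(a,a')\|\le(6k^2\lambda/\eta)\,\|(a,a')\|.
$$

For (b), take unit vectors with $Ju=tu'$ and $J^\top u'=tu$. Then $(0,\,GAu,\,H^\top C^\top u')$ is a nonzero null vector. ∎

### B. The algorithm

Set

$$
K=\frac{12k^2\lambda^2}{\eta^2},\qquad \zeta=\frac1{72K(\ell+8)},\qquad \mathcal K=(I-\mathcal W\hat P_0)^{-1}\mathcal W.
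$$

When $\kappa_0\le k$, Lemma 5 gives $\|\mathcal K\|\le K$. Each neuron indexes three rows and three columns, so we view $\mathcal K$ as an $N\times N$ array of $3\times3$ blocks.

Join distinct neurons $i$ and $j$ by an edge if block $(i,j)$ or block $(j,i)$ has an entry of magnitude greater than $\zeta$. Every row and column of $\mathcal K$ has norm at most $K$. The graph therefore has maximum degree at most $\Delta=6K^2/\zeta^2$.

> **Algorithm 1.** Certifying the local Lipschitz constant
>
> 1. Abstain if $\kappa_0>k$. Otherwise form $U$ with $\tau=K^3\epsilon$. Call the connected components of the graph induced on $U$ *clusters*.
> 2. Abstain if some cluster has more than $\ell$ neurons.
> 3. For every subset $T$ of every cluster, abstain unless $\kappa(P_0\oplus T)\le2k$ and $\|J(P_0\oplus T)\|\le t-\eta$.
> 4. Let $\mathcal K^{\rm off}$ be $\mathcal K_U$ with the blocks inside each cluster set to zero. Abstain unless $\|\mathcal K^{\rm off}\|\le1/(2K)$.
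> 5. Return $t=\|J_0\|+2\eta$.

Step 3 examines at most $N2^\ell\le N^2/\beta$ sets. The algorithm thus uses $O(N^2/\beta)$ matrix products, inversions and norm evaluations.

Its analysis uses a theorem of Ruetz and Schnass [24, Theorem 3 and Remark 8]. Let $H$ be an $N\times N$ matrix with zero diagonal, entries of magnitude at most $\zeta$, and rows and columns of norm at most $K$. Let $V$ contain each index independently with probability at most $p$. For $r\ge2e^2p\|H\|$,

$$
\Pr\big(\|H_V\|\ge r\big)\le216N\exp\Big(-\min\Big\{\frac{r^2}{4e^2pK^2},\ \frac r{2\zeta}\Big\}\Big). \tag{11}
$$

**Theorem 3.** *Let $k\ge1$ and $0<\eta\le1$. For every network, every value of $\xi$ and every $\epsilon>0$, a number returned by Algorithm 1 is an upper bound on $\bar L$. For a smoothed network with*

$$
\epsilon\le c\,\beta\,\Big(\frac{\eta}{k\lambda}\Big)^{15}\frac{\sigma}{\ln^{5/2}(N/\beta)}, \tag{12}
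$$

*the probability that $\kappa_0\le k$ and the algorithm abstains is at most $4\beta$.*

*Proof. Part 1: validity.* Suppose that all tests pass. Consider the box of diagonal matrices $Q=P_0+S$ with entries in $[0,1]$ and $S$ supported on $U$. We have

$$
I-\mathcal W\hat Q=(I-\mathcal W\hat P_0)(I-\mathcal K\hat S). \tag{13}
$$

First let $S$ be supported on one cluster $Y$. Because $W$ is strictly triangular, $G(Q)$ and $J(Q)$ are affine in each diagonal entry of $Q$ separately. Their norms over a box are therefore largest at a vertex, so the bounds of step 3 hold for $Q$.

Lemma 5(a) and (13) give $\|(I-\mathcal K\hat S)^{-1}\|\le K$. The columns of $I-\mathcal K\hat S$ outside $Y$ are those of the identity. Hence $(I-\mathcal K_Y\hat S_Y)^{-1}$ is a principal submatrix of its inverse, and it also has norm at most $K$.

Now let $Q$ be any point of the box. By the last paragraph, the part of $I-\mathcal K_U\hat S_U$ lying inside the clusters has smallest singular value at least $1/K$. By step 4, the rest has norm at most $1/(2K)$. Thus

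$$
\|(I-\mathcal K_U\hat S_U)^{-1}\|\le2K.
$$

If $(I-\mathcal K\hat S)v=a$, then $\|v_U\|\le2K\|a\|$ and $v=a+\mathcal K\hat Sv$. It follows that $\|(I-\mathcal K\hat S)^{-1}\|\le1+2K^2$.

By (13), the matrix $I-\mathcal W\hat Q$ is invertible throughout the box. The first of its three diagonal blocks gives $\kappa(Q)\le k(1+2K^2)\le K^3$.

By Lemma 5(b), the continuous function $\|J(Q)\|$ never equals $t$ on the box. It is less than $t$ at $P_0$, so it is less than $t$ everywhere on the box. Every $K^3$-admissible set lies in $U$, and Proposition 1 gives $\bar L\le t$.

*Part 2: probability of abstaining.* Here $p=32\lambda K^3\epsilon\sqrt\ell/\sigma$ and $\Delta=O(K^4\ell^2)$. For a small enough $c$, condition (12) gives

$$
p\le\frac{\beta}{e^2\Delta}.
$$

We allow probability $\beta$ for the failure of $\mathcal E$. Since $M/\eta\le K^2\le\Delta$, Proposition 2 shows that step 3 contributes at most $\beta$ more.

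For steps 2 and 4, condition on $(\omega,P_0)$ with $\kappa_0\le k$. This fixes $\mathcal K$ and the graph. We bound the probabilities of events involving the set $V$ of Lemma 4, which contains $U$ on $\mathcal E$.

A graph of maximum degree at most $\Delta$ has at most $N(e\Delta)^s$ connected sets of $s$ vertices. With $s=\lceil\ell\rceil$, the probability that $V$ contains one is at most $N(e\Delta p)^s\le Ne^{-\ell}=\beta$. This accounts for step 2.

For step 4, let $\mathcal K'$ be $\mathcal K$ with the blocks $(i,i)$ and the blocks on edges set to zero. No edge joins two clusters, so $\mathcal K^{\rm off}$ equals $\mathcal K'_U$ minus its part inside the clusters. On $\mathcal E$,

$$
\|\mathcal K^{\rm off}\|\le2\|\mathcal K'_U\|\le2\|\mathcal K'_V\|.
$$

The matrix $\mathcal K'$ consists of nine $N\times N$ matrices $H$ of the kind in (11). It suffices that each satisfies $\|H_V\|\le r:=1/(36K)$.

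To form $H$, at most $\Delta+1$ entries were removed from each row and column. Their absolute values add up to at most $K\sqrt{\Delta+1}$ in each row and column, so $\|H\|\le K+K\sqrt{\Delta+1}\le3K\sqrt\Delta$. We can now check the quantities in (11):

$$
2e^2p\|H\|\le\sqrt6\,\zeta\le r,\qquad \frac r{2\zeta}=\ell+8,\qquad \frac{r^2}{4e^2pK^2}\ge6(\ell+8)^2.
$$

Step 4 therefore contributes at most $9\cdot216\,Ne^{-\ell-8}\le\beta$. ∎

## VIII. Limits of the bounds

### A. The radius and the noise

A single ReLU layer shows that the factor $\epsilon\sqrt{\ln N}/\sigma$ in Theorem 1 cannot be improved.

**Proposition 4.** *For every $N\ge3$ there is a smoothed network with $\kappa_0=\lambda=1$ such that, for all $\epsilon>0$,*

$$
\Pr\big(J_0=0\text{ and }L\ge\tfrac12\big)\ge c\min\big\{1,\ \epsilon\sqrt{\ln N}/\sigma\big\}.
$$

*Proof.* Let $a$ be the number that a standard Gaussian exceeds with probability $1/N$, so $a\ge c\sqrt{\ln N}$. Take $A=C=I$, $W=0$, $x_0=0$ and $b_i=-\sigma a$. All neurons are inactive with probability $(1-1/N)^N\ge1/4$.

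Put $u=\min\{a,\epsilon/(2\sigma)\}$. The standard Gaussian density is at least $a/N$ on $[0,a]$. Given that all neurons are inactive, some $y_{0,i}$ therefore exceeds $-\epsilon/2$ with probability at least $1-e^{-ua}$. In that case $J_0=0$, while increasing $x_i$ by $\epsilon$ changes $f$ by at least $\epsilon/2$. ∎

Noise in the nominal input cannot replace noise in the biases. With input noise alone, the radius falls back to that of a linear region.

**Proposition 5.** *Let $f_i(x)=\operatorname{relu}\big(\sigma/n-\operatorname{relu}(x_i)-\operatorname{relu}(-x_i)\big)$ for $i\le n$, a network for which $\|A\|$, $\lambda$ and $\kappa$ are bounded by absolute constants. If $x_0\sim\mathcal N(0,\sigma^2I_n)$ and $\epsilon=2\sigma/n$, then for large $n$ we have $J_0=0$ and $L\ge1/2$ with probability at least $1/5$.*

*Proof.* The variable $n\min_i|x_{0,i}|/\sigma$ converges in distribution to an exponential variable of rate $\sqrt{2/\pi}$. It lies in $(1,2)$ with limiting probability greater than $0.24$. In that case $f$ vanishes near $x_0$. Setting the coordinate of smallest magnitude to zero moves the input by less than $2\sigma/n$ and the output by $\sigma/n$. ∎

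The quadratic dependence of the exponent in Theorem 2 on $\epsilon/\sigma$ is also necessary. This holds for every network in which all pre-activations can be perturbed.

**Proposition 6.** *If $A=I$ and $\Pr(\|J_0\|>t)\ge e^{-\epsilon^2/(2\sigma^2)}$, then $\Pr(\bar L>t)\ge1/2$.*

*Proof.* Let $\mathcal B$ be the set of $\xi$ for which $y_0$ has no zero entry and $\|J_0\|>t$. Moving the input has the same effect as moving $\xi$, so $\bar L>t$ whenever $\xi$ is at distance less than $\epsilon$ from $\mathcal B$.

If the remaining values of $\xi$ had probability greater than $1/2$, Gaussian isoperimetry [25] would give $\Pr(\mathcal B)\le\frac12e^{-\epsilon^2/(2\sigma^2)}$. This contradicts the hypothesis. ∎

### B. The range of efficient algorithms

The randomized exponential time hypothesis says that bounded-error algorithms for 3-SAT need time exponential in the number of variables. We use a standard consequence, obtained from sparsification [26], the quasi-linear PCP theorem [27], and the linear-size reductions of [28]. There are constants $d_0$ and $\varepsilon_0>0$ such that the maximum cut of a graph with $s$ vertices and degrees at most $d_0$ cannot be approximated to within $\varepsilon_0s$ in randomized time $2^{O(\sqrt s)}$.

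**Proposition 7.** *Under this hypothesis, there is $\eta_0>0$ with the following property. At radius $\epsilon=\sigma\ln N$, no polynomial-time algorithm approximates $L$ or $\bar L$ to within $\eta_0$, with probability at least $3/4$, for every smoothed network with $W=0$.*

*Proof.* Let $B$ be the signed edge–vertex incidence matrix of such a graph, and let $\chi$ be its maximum cut. Then $\|B\|^2\le2d_0$, and the maximum of $\|Bz\|$ over $z\in[-1,1]^s$ is $2\sqrt\chi$. Take $x_0=0$, zero nominal biases, and

$$
A=\frac1{2\sqrt{d_0}}\begin{bmatrix}B^\top\\-B^\top\end{bmatrix},\qquad C=\frac{\mathbf 1^\top}{\sqrt{2s}}.
$$

Add disconnected neurons until $N=\lceil e^{4\sqrt s/\eta_0}\rceil$.

For any noise, every gradient of $f$ has the form $Bz/\sqrt{8d_0s}$ with $z\in[-1,1]^s$. Hence $\bar L\le L_0:=\sqrt{\chi/(2d_0s)}$.

Without noise, the network computes $\|B^\top x\|_1/\sqrt{8d_0s}$, whose maximum on $\mathcal X$ is $\epsilon L_0$. With probability tending to one, the noise on the $2s$ original neurons has norm at most $2\sigma\sqrt s$. It then changes each value of $f$ by at most this amount, so

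$$
L\ge L_0-4\sigma\sqrt s/\epsilon\ge L_0-\eta_0.
$$

The algorithm would thus find $L_0$ to within $2\eta_0$, and $\chi$ to within $O(d_0\eta_0s)$, in time $2^{O(\sqrt s)}$. For small $\eta_0$ this is a contradiction. ∎

Table I collects the results.

| Radius $\epsilon$ | Conclusion | Source |
|---|---|---|
| below order $\sigma/\ln^{5/2}N$ | nearly exact polynomial-time certificate | Theorem 3 |
| below order $\sigma/\sqrt{\ln N}$ | local constant is close to the Jacobian norm | Theorem 1 |
| above order $\sigma/\sqrt{\ln N}$ | this can fail with constant probability | Proposition 4 |
| $\sigma\ln N$ | approximation is conditionally hard | Proposition 7 |
| any | local constant is bounded through Jacobian tails | Theorem 2 |

**Table I.** Results for smoothed networks, with $k$, $\lambda$, the accuracy and the failure probability held fixed.

## IX. Conclusion

For arbitrary weights, one Gaussian perturbation of the biases makes the Jacobians at a point determine the local Lipschitz constant on a ball whose radius is almost independent of the number of neurons. Depth enters only through these Jacobians, which replace the product of layer bounds in [2].

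The guarantees concern the perturbed network, whose accuracy at a given $\sigma$ has to be measured. Randomized smoothing [29] has a similar cost, but it certifies a vote over the noise, whereas our results certify one deterministic ReLU network. Our constants are large, and we have not run experiments, so we claim no improved numerical radius for the networks tested in [2].

Three questions remain open. We do not know the best powers of $k$ and $\lambda$ in (9) and (12). We do not know the exact power of $\ln N$ at which polynomial-time certification ends. Finally, our proofs do not cover convolutional layers in which all positions of a channel share the same noise.
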